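\documentclass[aps,pre,nofootinbib,notitlepage,a4paper]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\s}{\sigma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Finite-range biased measures and local algorithms\\ for the bicoloring of regular hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The clustering transition of a random constraint satisfaction problem can be delayed by giving unequal weights to its solutions. We characterize how far this can go for the bicoloring of regular $k$-uniform hypergraphs, for every $k\ge5$ and every degree. Three properties are shown to be equivalent: some soft bias of finite range has an invariant non-reconstructible phase; local algorithms can approximate a random solution without frozen variables; the error of the best local algorithm of radius $r$ is superexponentially small along a sequence of radii. When they hold this error is doubly exponentially small. The bias can then be chosen to reproduce the local statistics of the algorithm to any accuracy, with exponentially decaying point-to-set correlations on the random hypergraph. For the $q$-coloring of regular trees and of regular graphs of large girth, with $q$ large, the same construction gives biases (not symmetric in the colors) that remain non-reconstructible up to degree $q(\ln q+(2-o(1))\ln\ln q)$, whereas the uniform measure becomes reconstructible at $q(\ln q+\ln\ln q+O(1))$.
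\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A random Constraint Satisfaction Problem (CSP) consists of $N$ discrete variables and of constraints placed on randomly chosen groups of them. Our main example is the bicoloring of a random $k$-uniform hypergraph whose vertices all have degree $d$: each vertex receives one of two colors, and no hyperedge may be monochromatic. For large $k$ solutions exist up to $d\sim k2^{k-1}\ln2$~\cite{AM}, but efficient algorithms are only known on the much smaller scale $2^{k-1}\ln k$. For the closely related $k$-satisfiability problem an algorithm and a barrier on the corresponding scale are given in~\cite{CO,BH}.

This smaller scale is also that of the clustering, or dynamic, transition~\cite{KMRSZ}. Below it the uniform measure over solutions is replica symmetric, meaning that the variables far from a vertex carry no information about its color. Above it this information survives at all distances, and the reconstruction problem on the tree is solvable~\cite{MM}. The transition is a property of one particular measure, however, and an algorithm has no reason to sample solutions uniformly.

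Several authors have therefore studied biased measures, which give different weights to different solutions~\cite{Baldassi,BDSZ,BRS}. Budzynski and Semerjian~\cite{BS20} considered a bias coupling the variables at distance one from each vertex. Writing the threshold as $d=2^{k-1}(\ln k+\ln\ln k+\gamma_{\rm d})$, they found by the cavity method that this bias raises $\gamma_{\rm d}$ from its uniform value $0.871$~\cite{BS19} to $0.977$. They asked for the best threshold attainable with soft interactions of arbitrary finite range, for the order of the asymptotic expansion at which it departs from the uniform one, and for an extension to graph coloring. Behind these questions lies the hope that the optimal threshold has an algorithmic meaning. Cavaliere and Ricci-Tersenghi~\cite{CRT} conjectured, on numerical grounds, that many algorithms working beyond the clustering transition are in equilibrium for some biased measure.

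Recent rigorous work goes from equilibrium to algorithms. The uniform threshold of $k$-satisfiability is located in~\cite{WYYZ}, and sampling algorithms that work under non-reconstruction are given in~\cite{GZ,GSZ,SA}; limits of local algorithms are studied in~\cite{Limits}. We know of no result in the opposite direction, which would turn an algorithm into an equilibrium measure.

We prove such a result here and obtain an exact characterization. For $k\ge5$ and any degree, a finite-range bias with an invariant non-reconstructible phase exists if and only if local algorithms can approximate a random solution without frozen variables. The bias can be chosen to imitate the algorithm, which establishes the conjecture of~\cite{CRT} for these algorithms at the level of local statistics. Optimizing over finite-range biases is thus the same problem as optimizing over a natural class of local algorithms. As an application we show that for graph coloring a bias changes the \emph{second} term of the expansion of the threshold. The uniform measures of the two problems share the same expansion~\cite{BS19}, and the gain found in~\cite{BS20} concerns its third term.

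The proof has three steps. The first builds a local algorithm from a non-reconstructible measure by inserting edges one at a time. This strategy comes from the sampling literature~\cite{Efthymiou,GZ}, and the main novelty lies in the other two steps. The second shows that unfrozen approximate solutions, given with no rate of convergence, can be repaired so that the error decays doubly exponentially with the radius. The third writes the random seed of the algorithm into the solution itself. A bias can then read the seed, rerun the algorithm, and reward agreement with its output. The biases so obtained have a large range, and we do not compute the optimal $\gamma_{\rm d}$ for bicoloring.

Section~\ref{sec:def} contains the definitions and the two theorems. The three steps are carried out in Sections~\ref{sec:toalg}, \ref{sec:repair} and~\ref{sec:tobias}. Graph coloring is treated in Section~\ref{sec:col}, and Section~\ref{sec:concl} lists open problems. A correlation inequality and the treatment of short cycles are placed in Appendices~\ref{app:lll} and~\ref{app:cycles}.

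\section{Definitions and results}
\label{sec:def}

\subsection{Biased measures with interactions at finite distance}

All hypergraphs are $k$-uniform and $d$-regular with $d\ge2$; the degree is written $l+1$ in~\cite{BS20}. The distance between two vertices is the least number of hyperedges in a path joining them. We write $B(v,n)$ and $S(v,n)$ for balls and spheres, and set $\Delta=dk$, so that $|B(v,n)|\le\Delta^n$. The infinite regular hypertree is denoted $T$ and has a reference vertex $o$. Its \emph{factor tree} is the bipartite incidence tree, whose \emph{nodes} are the vertices and the hyperedges. A coloring $\s$ with values $\pm1$ is \emph{proper} if it has no monochromatic hyperedge.

A \emph{bias} of range $L$ is a strictly positive function $\varphi$ of a rooted colored ball of radius $L$, invariant under isomorphisms. On a finite hypergraph $G$ it defines the measure
\begin{equation}
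\rho_G(\s)=\frac1{Z(G)}\,\ind[\s\text{ is proper}]\prod_v\varphi\big(B(v,L),\s\big)\ .
\label{eq:rho}
\end{equation}
The biases of~\cite{BS20} have $L=1$ and are \emph{flip-invariant}, that is unchanged by $\s\to-\s$.

On $T$ the same weights define Gibbs measures, which are supported on proper colorings. Such a measure $\mu$ is \emph{invariant} if all automorphisms of $T$ preserve it. Its point-to-set correlation function is
\begin{equation}
C_{m,n}=\E_\mu\big\|\mu(\s_{B(o,m)}\in\cdot\mid\s_{T\setminus B(o,n)})-\mu(\s_{B(o,m)}\in\cdot)\big\|_{\rm TV}\ .
\end{equation}
We call $\mu$ \emph{non-reconstructible} if $C_{m,n}\to0$ as $n\to\infty$ for every $m$, which is equivalent to triviality of its tail $\s$-algebra.

A bias is \emph{strongly replica symmetric} if it has an invariant Gibbs measure $\mu$ with the following properties.
\begin{itemize}
\item[(S1)] There are positive constants $c$ and $A_m$ such that $C_{m,n}\le A_me^{-cn}$.
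\item[(S2)] On hypergraphs of large girth $\rho_G$ is well defined. As the girth diverges, its marginals on balls of any fixed radius converge uniformly to those of $\mu$.
\item[(S3)] On the uniformly random regular hypergraph with $N\to\infty$ vertices, with high probability $\rho_G$ is well defined and the same convergence holds for all but $o(N)$ balls.
\end{itemize}
The conditional law of $\rho_G$ inside a ball is a local function of the colors outside it. Property (S3) therefore implies that the point-to-set correlation function of the random hypergraph converges to $C_{m,n}$.

\subsection{Local algorithms}

Give the vertices of $T$ independent labels $U_v$, uniform on $[-1,1]$. A \emph{rule} of radius $r$ colors each vertex $v$ by the same measurable function of the labels in $B(v,r)$, invariant under the automorphisms of the rooted ball. It is \emph{odd} if $U\to-U$ reverses its output. Ties in our constructions are always broken according to the values $|U_v|$.

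The \emph{error} of a rule is the probability that a given hyperedge is monochromatic, and $\delta(r)$ is the infimum of the error over the rules of radius $r$. Allowing $r=\infty$ gives the \emph{factors of iid}, which rules approximate in probability. Independent labels for all nodes and edges of the factor tree can be extracted from those of the vertices.

A \emph{local limit} is a weak limit of laws of outputs of rules that is supported on proper colorings. It describes a sequence of local algorithms whose error tends to zero, at an arbitrary rate.

\subsection{Whitening and rearrangements}
\label{sec:white}

Let $k\ge3$ and let $\tau$ be any coloring of $T$. A hyperedge \emph{forces} its vertex $v$ if its other vertices all have color $-\tau_v$; it can force at most one vertex. The whitening process~\cite{Parisi,BDSZ} is the increasing sequence of sets given by $W_0=\emptyset$ and
\begin{equation}
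W_{t+1}=\{v:\ \text{every hyperedge forcing $v$ contains a vertex of }W_t\setminus\{v\}\}\ .
\end{equation}
A vertex is \emph{frozen} if it belongs to no $W_t$. A law on colorings is \emph{unfrozen} if almost surely no vertex is frozen.

Fix $t$. A forcing hyperedge is \emph{easy} if one of its $k-1$ other vertices lies in $W_t$, and \emph{hard} otherwise. The \emph{helper} of an easy hyperedge is the first of these vertices to be whitened. Following~\cite{Semerjian}, the \emph{rearrangement} $P(v)$ is the smallest set that contains $v$ and contains the helper of every easy hyperedge forcing one of its members.

\begin{lemma}
\label{lem:white}
(i) The set $P(v)$ lies in $B(v,t)$ and is connected through easy hyperedges. After its colors are flipped, the only monochromatic hyperedges meeting it are the hard hyperedges that forced $v$. There are none if $v\in W_t$.

(ii) Suppose that $v\notin W_{n+1}$, and that $\tau'$ differs from $\tau$ at $v$ and agrees with $\tau$ outside $B(v,n)$. Then $\tau'$ has a monochromatic hyperedge meeting $B(v,n)$.
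\end{lemma}

\begin{proof}
(i) Helpers lie in $W_t$, so they are forced by no hard hyperedge, and whitening times decrease strictly along a chain of helpers. Hence $P(v)\subset B(v,t)$. Since $T$ is a tree, a hyperedge meeting $P(v)$ twice contains exactly its forced vertex and its helper, and these still have different colors after the flip. A hyperedge meeting $P(v)$ once becomes monochromatic only if it forced that vertex, in which case it is hard.

(ii) Some hyperedge forces $v$ and has its other vertices outside $W_n$. Unless it is monochromatic in $\tau'$, one of them has changed color. Repeating the argument produces a non-backtracking path of changed vertices of length $n+1$, which is impossible.
\end{proof}

In a proper coloring, a vertex is thus frozen exactly when no finite modification can change its color.

\subsection{Statement of the results}

\begin{theorem}
\label{thm:main}
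Let $k\ge5$ and $d\ge2$. The following are equivalent.
\begin{itemize}
\item[(a)] Some bias has an invariant non-reconstructible Gibbs measure on $T$.
\item[(b)] There exists an unfrozen local limit.
\item[(c)] $\liminf_{r\to\infty}\delta(r)^{1/r}=0$.
\item[(d)] Some bias is strongly replica symmetric.
\end{itemize}
When they hold, $\delta(r)\le\exp(-e^{cr})$ for some $c>0$ and all large $r$. Moreover, every unfrozen local limit is a weak limit of the measures $\mu$ of strongly replica symmetric biases.

The theorem remains true if biases and Gibbs measures are required to be flip-invariant and all rules are required to be odd.
\end{theorem}

Condition (c) passes to smaller degrees, because a vertex can simulate a missing branch of the tree with its own label. There is therefore a single threshold degree, which is both the best clustering threshold of finite-range biases and the threshold of superexponentially accurate local algorithms. Below it a radius $O(\ln\ln N)$ suffices to color $N$ vertices without any error, with high probability, provided that the girth exceeds a suitable multiple of $\ln\ln N$.

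The definitions of biases and rules extend to the proper $q$-colorings of graphs, by taking $k=2$ and $q$ colors. The uniform measure on the $d$-regular tree then becomes reconstructible at $d=q(\ln q+\ln\ln q+O(1))$~\cite{Sly}.

\begin{theorem}
\label{thm:col}
Let $\epsilon>0$ and let $q$ be large enough. For every degree $3\le d\le q(\ln q+(2-\epsilon)\ln\ln q)$ there is a finite-range bias on the proper $q$-colorings of $d$-regular graphs that satisfies (S1) and (S2). It is not required to be symmetric under permutations of the colors.
\end{theorem}

The implication (d)$\Rightarrow$(a) is immediate. The next three sections prove (a)$\Rightarrow$(b), (b)$\Rightarrow$(c) and (c)$\Rightarrow$(d).

\section{From a non-reconstructible measure to a local algorithm}
\label{sec:toalg}

Let $\mu$ be as in (a). A proper hyperedge contains both colors, so by invariance each color has probability at least $1/k$. If $o$ is frozen, Lemma~\ref{lem:white}(ii) shows that its color is determined by the colors outside any ball. Non-reconstruction thus implies that $\mu$ is unfrozen. The implication (a)$\Rightarrow$(b) then follows from the next statement.

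\begin{proposition}
\label{prop:splice}
Let $k\ge2$. Let $\mu$ be an invariant non-reconstructible Gibbs measure on $T$, for a finite alphabet and an invariant finite-range interaction that may include hard constraints. Then $\mu$ is a weak limit of laws of outputs of rules. If the alphabet is $\{\pm1\}$ and $\mu$ is flip-invariant, the rules can be taken odd.
\end{proposition}

\subsection{Joining two subtrees}

For a node $x$ of the factor tree, let $Y_x$ be the restriction of $\s$ to the vertices within a fixed distance of $x$, chosen larger than the diameter of the interaction terms. Given $Y_x$ and the colors outside a large ball, the branches at $x$ are independent. Let the radius of that ball diverge. By reverse martingale convergence and tail triviality, the branches are independent given $Y_x$ alone. Hence $(Y_x)$ is a Markov chain on the factor tree, a classical property of extremal measures~\cite{Georgii}.

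Write $\mu_\Lambda$ for its law on a connected set of nodes $\Lambda$. If two disjoint finite connected sets $\Lambda\ni x$ and $\Lambda'\ni y$ are joined by the edge $xy$, then
\begin{equation}
\mu_{\Lambda\cup\Lambda'}=w(Y_x,Y_y)\ \mu_\Lambda\otimes\mu_{\Lambda'}\ ,\qquad w(Y_x,Y_y)=\frac{\mu(Y_x,Y_y)}{\mu(Y_x)\mu(Y_y)}\ .
\end{equation}
Fix $n$. The \emph{outer part} of a configuration is its restriction to the nodes at distance at least $n$ from $\{x,y\}$, and the rest is its \emph{inner part}.

Let $z(Y,Y')$ be the conditional mean of $w$ under the product measure, given the two outer parts $Y$ and $Y'$. It is the density of their joint law under $\mu_{\Lambda\cup\Lambda'}$. It is bounded, has mean one in each argument, and depends only on the nodes at distance exactly $n$. By non-reconstruction and Jensen's inequality, the conditional laws of $Y_x$ and $Y_y$ given the outer parts approach their marginals. Consequently
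\begin{equation}
\E|z-1|\le\eta_n\ ,\qquad \eta_n\to0\ ,
\end{equation}
uniformly in $\Lambda$ and $\Lambda'$.

\subsection{The algorithm}

We first work on a finite subtree, whose edges are inserted at independent uniform times in $[0,1]$. Each node keeps a \emph{view}, which is a configuration on its current component. Initially its view is an independent sample of its own state. An inserted edge is either accepted or rejected, and two nodes are \emph{linked} if a path of accepted edges joins them. Linked nodes will always have the same view.

When $xy$ is inserted, we evaluate $z$ on the views of $x$ and $y$ and accept the edge with probability $\min(1,z)$. Each node $u\in\Lambda$ keeps the outer part $Y$ of its own view, and obtains an outer part on $\Lambda'$ as follows.
\begin{itemize}
\item If $u$ is linked to $x$ and the edge is accepted, it takes the outer part of the view of $y$.
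\item If $u$ is linked to $x$ and the edge is rejected, it draws one from the law proportional to $(z(Y,\cdot)-1)_+\,\mu_{\Lambda'}$.
\item If $u$ is not linked to $x$, it draws one from $z(Y,\cdot)\,\mu_{\Lambda'}$.
\end{itemize}
It then resamples the whole inner part from $\mu_{\Lambda\cup\Lambda'}$, given the two outer parts. The nodes of $\Lambda'$ act symmetrically. All nodes use the same auxiliary randomness, carried by the edge, so linked nodes keep equal views.

We claim that each view has law $\mu_\Lambda$, where $\Lambda$ is its component, and that views in different components are independent. Suppose that this holds before the insertion, and condition on the whole history of $\Lambda$. The rejection probability is $\E(1-z)_+=\E(z-1)_+$, where the averages are over $Y'$. Since $\min(1,z)+(z-1)_+=z$, every node of $\Lambda$ receives an outer part of law $z(Y,\cdot)\mu_{\Lambda'}$, whether or not it is linked to $x$. This proves the claim by induction. In particular each edge is rejected with probability at most $\eta_n$.

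We next pass to the infinite tree. The outer parts can be drawn by rejection sampling from a list of independent samples of $\mu$ carried by the edge; these are placed on $T$ by ordering neighbors according to independent labels. For a finite connected set $Q$ of nodes, consider the status of its edges and the restrictions to $Q$ of the views of its nodes. These data are unchanged by an insertion at distance more than $n$ from $Q$. After an insertion closer to $Q$, they are determined by the previous data and the labels on the union of $Q$ with the $(n+1)$-neighborhood of the new edge.

Cut $[0,1]$ into short intervals. If they are short enough, the edges inserted during one interval almost surely form finite clusters when edges within distance $2n+3$ are regarded as adjacent. Going backwards in time, $Q$ then grows by a finite amount in each interval. The final data on $Q$ therefore stabilize as the subtree grows to $T$, and they define a factor of iid.

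Each vertex outputs the color that it has in its own view. A fixed finite connected set has all its edges accepted with probability $1-O(\eta_n)$. Its outputs then come from a single view, whose law is $\mu$. Letting $n\to\infty$ proves the first assertion of Proposition~\ref{prop:splice}.

If $\mu$ is flip-invariant, attach an independent fair sign to each random draw, and multiply both the input and the result of the draw by this sign. The law is unchanged, and reversing all the signs reverses the output. This gives odd factors, and hence odd rules. \qed

\section{From approximate to exact solutions}
\label{sec:repair}

This section proves (b)$\Rightarrow$(c) in the following stronger form.

\begin{proposition}
\label{prop:repair}
Let $k\ge5$, let $\nu$ be an unfrozen local limit, and let $\mathcal O$ be a weak neighborhood of $\nu$. There is $c>0$ such that, for every large $r$, some rule of radius $r$ has its law in $\mathcal O$ and error at most $\exp(-e^{cr})$. If $\nu$ is a limit of odd rules, these rules can be taken odd.
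\end{proposition}

A monochromatic hyperedge can be mended by a rearrangement, but the rearrangements may be very large and may collide. We shall use only rearrangements of bounded depth, and treat the hard hyperedges that they break as further tasks. Each task is given three possible remedies. Three are enough to avoid collisions, and few enough, when $k\ge5$, for the tasks to remain rare.

\subsection{Small sets are sparse}

For an invariant random set $\cS$ of nodes, let $|\cS|$ be its number of nodes and $e(\cS)$ the number of edges of the factor tree that it spans, both counted per vertex of $T$. Double counting of such densities is justified by the mass transport principle. We use the following standard fact.

\begin{lemma}
\label{lem:sparse}
For every $\epsilon\in(0,1)$ there is $u(\epsilon)>0$ such that $|\cS|<u(\epsilon)$ implies $e(\cS)\le(1+\epsilon)|\cS|$. This holds whenever $\cS$ is a factor of iid, or a finite-radius function of a coloring drawn from a local limit.
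\end{lemma}

\begin{proof}
In the configuration model on $N$ vertices, the expected number of sets of $s\le uN$ nodes spanning at least $(1+\epsilon)s$ edges is at most $[C(s/N)^\epsilon]^s$, with $C=C(d,k)$. To see this, choose the nodes and the half-edges, and pay a factor $O(s/N)$ for each edge. For small $u$ there is thus no such set with high probability. Running a finite-radius rule on the random hypergraph gives the inequality for that rule, and the other cases follow by taking limits.
\end{proof}

\subsection{The set of tasks}

Set $\epsilon_0=1/(6(d+1))$ and fix $t$ such that $(d+1)\,\nu(o\notin W_t)<u(\epsilon_0)$. Hard hyperedges and rearrangements are defined with this $t$. The \emph{candidates} of a hard hyperedge are its $k-1$ vertices that it does not force. The candidates of a monochromatic hyperedge are all its vertices.

Let $M(v)\in\{0,1,\dots,\infty\}$ be the least solution of
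\begin{equation}
M(v)=\sum_{a\text{ hard, forcing }v}\big(1+\text{sum of the three smallest values of $M$ on the candidates of }a\big)\ .
\label{eq:M}
\end{equation}
It is obtained by iteration from zero. An induction shows that the $K$-th iterate determines $M_K=\min(M,K)$, which is therefore a finite-radius function of the coloring.

\begin{lemma}
\label{lem:M}
$\E_\nu M(o)\le8d$.
\end{lemma}

\begin{proof}
For $1\le y\le K$ let $V_y=\{v:M(v)\ge y\}$. This set is disjoint from $W_t$. Let $j_a(y)$ be the number of candidates of $a$ in $V_y$, and let $H_y$ be the set of hard hyperedges with $j_a(y)\ge k-3$. The vertex forced by any $a\in H_y$ lies in $V_y$, so $|H_y|\le d|V_y|$.

Write $J_y$ for the sum of $j_a(y)$ over $H_y$, counted per vertex. Lemma~\ref{lem:sparse}, applied to $V_y\cup H_y$, gives $J_y+|H_y|\le(1+\epsilon_0)(|V_y|+|H_y|)$. Hence $J_y\le\frac76|V_y|$.

The sum of the three smallest values of $M_K$ on the candidates of a hard hyperedge $a$ equals
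\begin{equation}
\sum_{y=1}^K\big(j_a(y)-(k-4)\big)_+\ \le\ \frac3{k-1}\sum_{y=1}^Kj_a(y)\,\ind[a\in H_y]\ ,
\end{equation}
where we used $j_a(y)\le k-1$. Since $k\ge5$, averaging (\ref{eq:M}) gives
\begin{equation}
\E_\nu M_K\le d+\tfrac34\sum_yJ_y\le d+\tfrac78\,\E_\nu M_K\ .
\end{equation}
Thus $\E_\nu M_K\le8d$ for every $K$.
\end{proof}

Now let $\tau$ be the output of a rule whose law is close to $\nu$. For each hard or monochromatic hyperedge, \emph{select} the three candidates with the smallest values of $M_{K+1}$. The set of \emph{tasks} is the smallest set of hyperedges that contains
\begin{itemize}
\item the monochromatic hyperedges, and the hard hyperedges forcing a vertex with $M>K$;
\item every hard hyperedge that forces a selected vertex of a task.
\end{itemize}
By (\ref{eq:M}), a task of the first kind generates at most $3K$ further tasks before other tasks of the first kind are met. Whether a hyperedge is a task is therefore decided by the labels within some fixed radius $r_1$. The density of tasks is at most
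\begin{equation}
d\,(1+3K)\,\big[\text{error of }\tau+\Prob(M(o)>K)\big]\ .
\label{eq:density}
\end{equation}
Lemma~\ref{lem:M} implies $K\nu(M(o)>K)\to0$. Choosing first $K$ and then $\tau$, we can make (\ref{eq:density}) as small as we wish \emph{while $t$ stays fixed}.

\subsection{Peeling the tasks}
\label{sec:peel}

For $v\in a$, let $T(a,v)$ be the component of $v$ after the hyperedge $a$ is deleted. Put $s=2t+2$. A selected vertex $v$ of a task $a$ is \emph{clear} if $T(a,v)$ contains no remaining task within distance $s$ of $v$. In each round we remove, simultaneously, all remaining tasks that have a clear vertex, and record one such vertex for each.

\begin{lemma}
\label{lem:peel}
If the density of tasks is small enough in terms of $d$, $k$ and $t$, there is $c>0$ such that, for all large $n$, a given hyperedge is a task remaining after $n$ rounds with probability at most $\exp(-e^{cn})$.
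\end{lemma}

\begin{proof}
Let $E_0(a,v)$ be the sure event. Let $E_{n+1}(a,v)$ be the event that $T(a,v)$ contains a task $b$ within distance $s$ of $v$, such that $E_n(b,\cdot)$ holds for two vertices of $b$ other than the one nearest to $v$. These events decrease with $n$; call their probability $q_n$. If $a$ remains after $n$ rounds, then by induction $E_n(a,v)$ holds for its three selected vertices.

We first show that $q_n\to0$. Otherwise there are, with positive probability, infinite binary trees of tasks joined by paths of length at most $2s+2$ in the factor tree. Let $\cS$ be the union of all these trees and paths. It is a factor of iid. Each of its nodes has degree at least two in $\cS$, and lies within distance $2s+2$ of a task of degree at least three in $\cS$. If $D$ bounds the size of a ball of that radius, then $|\cS|$ is at most $D$ times the density of tasks, while $e(\cS)\ge(1+\frac1{2D})|\cS|$. This contradicts Lemma~\ref{lem:sparse}.

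The event $E_n(a,v)$ depends only on the labels within distance $r_1$ of $T(a,v)$. Take $j=r_1+1$. If $E_{n+j}(a,v)$ holds, follow its two branches for $j$ steps. We find two subtrees, rooted at bounded distance from $v$ and more than $2r_1$ apart, in each of which $E_n$ holds. For a fixed pair of subtrees these two events are independent. Hence $q_{n+j}\le Cq_n^2$, with $C$ independent of $n$. Once $Cq_n<1/2$, iteration gives the stated decay.
\end{proof}

\subsection{The repair}

Run $n$ rounds of peeling, and then process the rounds in reverse order. When the round of a task $a$ is reached, flip $P(v)$ if $a$ is currently monochromatic, where $v$ is the recorded vertex of $a$. All rearrangements are those of the original coloring $\tau$.

A task is never an easy hyperedge, so no rearrangement passes through a task. In particular $P(v)\subset T(a,v)$. Let $a'$ be another task removed in the same round as $a$ or later, with recorded vertex $v'$. If $a'$ lies outside $T(a,v)$, so does $P(v')$. If it lies inside, it is more than $s$ away from $v$, and $P(v')$ avoids $B(v,t+1)$. In either case, all the hyperedges of $T(a,v)$ that meet $P(v)$ still carry their original colors when $a$ is processed. The same argument, with the roles exchanged, shows that the other tasks of the same round do not change the colors of $a$.

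Flipping $P(v)$ changes exactly one vertex of $a$, and so mends it. By Lemma~\ref{lem:white}(i), it can break only the hard hyperedges forcing $v$. These are tasks, and they were removed before $a$ because $v$ was clear. They will therefore be processed afterwards. By induction, every hyperedge that is monochromatic at the end is a task that survived the $n$ rounds.

The whole procedure is a rule of radius $O(n)$, and Lemma~\ref{lem:peel} bounds its error. It changes $\tau$ on a set of density at most $3\Delta^t$ times (\ref{eq:density}), so its law can be kept in $\mathcal O$ for all $n$. It is odd if $\tau$ is. This proves Proposition~\ref{prop:repair}. \qed

\section{From a local algorithm to a biased measure}
\label{sec:tobias}

We now prove (c)$\Rightarrow$(d). The obstacle is that an algorithm uses hidden labels, whereas the weights (\ref{eq:rho}) may depend only on the coloring. On a regular tree they cannot even use the geometry as a source of randomness.

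Section~\ref{sec:code} shows that it is enough to find a coloring generated from independent variables which can be read back from it. Section~\ref{sec:hash} generates all the labels of the algorithm from a very sparse set of marks. Section~\ref{sec:write} writes these marks into the output, in the spirit of the marker method of ergodic theory~\cite{KS}. The Lov\'asz Local Lemma enters as in the work of Chang and Pettie~\cite{CP} on distributed algorithms: a sufficiently accurate rule has a failure probability far below any fixed inverse power of its volume.

\subsection{The bias associated with a code}
\label{sec:code}

In this subsection $k\ge2$ and the number of colors is arbitrary. Let $\xi_v\in\{0,\pm1\}$ be independent, with law $\pi(0)=1-\lambda$ and $\pi(\pm1)=\lambda/2$, where $0<\lambda<1$. A vertex with $\xi_v\ne0$ is a \emph{mark}.

A \emph{code} consists of two isomorphism-invariant local maps. The encoder $f_v(\xi)$ has radius $L_f$ and returns a color or the symbol $\star$, meaning undefined. The decoder $g_v(\s)\in\{0,\pm1\}$ has radius $L_g\ge1$. Set $L=L_f+L_g$. The code \emph{fails} at $o$ if $f(\xi)$ is undefined somewhere in $B(o,L_g)$, if a hyperedge containing $o$ is monochromatic in $f(\xi)$, or if $g_o(f(\xi))\ne\xi_o$. It is \emph{reliable} if this has probability less than $10^{-6}\Delta^{-16L}$. On a general hypergraph we put $f_v=\star$ or $g_v=0$ whenever the relevant ball is not a tree.

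Let $\kappa(\cdot|c)$ be the law that returns the color $c$ with probability $1-\varepsilon$ and a uniform color otherwise, and let $\kappa(\cdot|\star)$ be uniform. We define the bias
\begin{equation}
\varphi\big(B(v,L),\s\big)=\pi\big(g_v(\s)\big)\ \kappa\big(\s_v\,\big|\,f_v(g(\s))\big)\ .
\label{eq:bias}
\end{equation}
It is strictly positive. For two colors it is flip-invariant whenever $f$ and $g$ are odd.

\begin{proposition}
\label{prop:code}
If the code is reliable and $\varepsilon>0$ is small enough, the bias (\ref{eq:bias}) has an invariant Gibbs measure satisfying (S1) and (S2). If $k\ge3$ it also satisfies (S3).
\end{proposition}

\begin{proof}
On a finite hypergraph, draw $\xi$ and then draw each $\s_v$ from $\kappa(\cdot|f_v(\xi))$, using an independent uniform variable $\omega_v$. The pairs $X_v=(\xi_v,\omega_v)$ are independent. Let $A_v$ be the event that $g_v(\s)\ne\xi_v$ or that a hyperedge containing $v$ is monochromatic. For every coloring $\s^0$,
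\begin{equation}
\Prob\big(\s=\s^0\text{ and no $A_v$ occurs}\big)=\ind[\s^0\text{ is proper}]\prod_v\varphi\big(B(v,L),\s^0\big)\ ,
\label{eq:rep}
\end{equation}
because only the value $\xi=g(\s^0)$ contributes. Thus $\rho_G$ is the image of a product measure conditioned on avoiding the events $A_v$.

Each $A_v$ depends on $X$ in $B(v,L)$, and so shares variables with at most $D=\Delta^{2L}$ events. If that ball is a tree and $\varepsilon$ is small, its probability $p$ satisfies $pD^8\le10^{-6}$. We are then in the setting of Appendix~\ref{app:lll}. In particular $Z(G)>0$ when the girth is large.

Let $H$ be a local function with $|H|\le1$, whose variables are involved in $s$ events. At most $sD^j$ events have depth $j$ with respect to $H$, in the sense of Appendix~\ref{app:lll}. By Lemma~\ref{lem:lll}(i), adding any collection of events of depth at least $n$ to the conditioning changes the mean of $H$ by at most
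\begin{equation}
\sum_{j\ge n}2sD^j(2D)^{-j}=4s\,2^{-n}\ .
\label{eq:cauchy}
\end{equation}
On $T$, the measures obtained by conditioning on finitely many events therefore converge as these events exhaust the tree. The limit $\mu$ does not depend on the exhaustion, and hence is invariant.

The bound (\ref{eq:cauchy}) also gives (S2). The Gibbs equations are local identities, so they pass from $\rho_G$ to $\mu$. Lemma~\ref{lem:lll}(ii) bounds by $A_me^{-cn}$ the covariance between any function of $\s_{B(o,m)}$ and any local function of the colors outside $B(o,n)$, both bounded by one. This gives (S1). Property (S3) is proved in Appendix~\ref{app:cycles}.
\end{proof}

\subsection{Labels from sparse marks}
\label{sec:hash}

Assume (c), and take a sequence of rules with radii $r\to\infty$ and errors $\delta_r$ such that $\ln(1/\delta_r)/r\to\infty$. Choose integers $R$ and a mark density $\lambda$ with
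\begin{equation}
R/r\to\infty\ ,\qquad R\le r^2\ ,\qquad \ln(1/\delta_r)/R\to\infty\ ,\qquad\lambda=e^{-R}\ .
\end{equation}
A quantity is \emph{negligible} if it is eventually smaller than $e^{-CR}$ for every constant $C$. For instance $\delta_r$ is negligible, and so is a union of $e^{O(R)}$ events with a common negligible bound. It suffices to construct codes with $L=O(R)$ and negligible failure probability.

The next lemma is a variant of the observation of Ornstein and Weiss~\cite{OW} that local maps on a tree can increase entropy. It only requires $(d-1)(k-1)\ge2$.

\begin{lemma}
\label{lem:hash}
Let $(Z_x)$ be iid in a finite abelian group $\Gamma$, with all nontrivial Fourier coefficients of modulus at most $1-\theta$. Let $s>2w$. The sums $\sum_{x\in S(v,s)}Z_x$, for $v\in B(o,w)$, are independent of $Z_{B(o,w)}$. Their joint law is within total variation distance $|\Gamma|^{\Delta^w}(1-\theta)^{2^s}$ of the uniform law.
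\end{lemma}

\begin{proof}
The spheres avoid $B(o,w)$, which gives the independence. Take a nontrivial character $(\chi_v)_{v\in B(o,w)}$, and let $v$ be farthest from $o$ among the vertices with $\chi_v\ne1$. It has at least $2^s$ descendants at distance $s$. None of them lies on the sphere of another vertex with nontrivial character. Each therefore contributes a factor of modulus at most $1-\theta$ to the Fourier coefficient. Summing over the characters gives the bound.
\end{proof}

We apply the lemma twice. Let $n=R^2$ and $Q=2n+1$. Define $\iota:\mathbb Z_Q\to\mathbb Z_3^n$ by $\iota(0)=0$ and $\iota(\pm j)=\pm e_j$ for $1\le j\le n$, where $(e_j)$ is the standard basis. Set
\begin{equation}
Y_v=\sum_{x\in S(v,R_1)}\xi_x\in\mathbb Z_Q\ ,\qquad I_v=\sum_{x\in S(v,R_2)}\iota(Y_x)\in\mathbb Z_3^n\ .
\end{equation}
The nontrivial Fourier coefficients of $\xi_x$ are $1-\lambda(1-\cos(2\pi j/Q))$, so we may take $\theta=\lambda/Q^2$ in the first sum. For uniform $Y_x$ those of $\iota(Y_x)$ are $1-3j/Q$ with $1\le j\le n$, so we may take $\theta=1/Q$ in the second.

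Choose $R_2=c_2R$ and then $R_1=c_1R$, with large constants depending only on $d$ and $k$. Use the lemma with $w=R+R_2$ for $Y$ and with $w=R$ for $I$. Up to a negligible error in total variation, the $I_v$ on $B(o,R)$ are then independent, uniform, and independent of $\xi_{B(o,R)}$.

To obtain real labels we use a random table, as in Newman's reduction of randomness~\cite{Newman}. Let $\psi:\mathbb Z_3^n\to[-1,1]$ be odd, with one independent uniform value for each pair $\{z,-z\}$ with $z\neq0$. Put $U_v=\psi(I_v)$. Except with negligible probability, the $I_v$ on $B(o,R)$ are nonzero and distinct up to sign.

Averaged over the table, the pair $(\xi,U)$ on $B(o,R)$ is therefore negligibly far from a field of marks together with independent uniform labels. We may do all estimates in this ideal model. Markov's inequality then provides a deterministic table for which the failure probability is still negligible. Note that $\xi\mapsto U$ is odd and has radius $O(R)$.

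\subsection{Writing the marks into the coloring}
\label{sec:write}

Let $\tau$ be the output of the rule of radius $r$, and set $t=2r+1$ and $h=10t$.

We first check that $\tau$ is whitened in $t$ steps. Resample the labels in $B(o,r)$, and call the new output $\tau'$. It agrees with $\tau$ outside $B(o,2r)$. The color $\tau'_o$ is independent of $\tau$ and takes each value with probability at least $(1-\delta_r)/k$. Lemma~\ref{lem:white}(ii) gives
\begin{equation}
\frac{1-\delta_r}{k}\,\Prob(o\notin W_t)\le d\,\Delta^{2r}\delta_r\ ,
\label{eq:fastwhite}
\end{equation}
so $\Prob(o\notin W_t)$ is negligible.

The \emph{symbol} of a vertex $x$ in a coloring is
\begin{equation}
s_x=s_*+\#\{\text{neighbors of $x$ with the same color as $x$}\}\pmod4\ .
\end{equation}
The constant $s_*$ is chosen so that $s_x(\tau)=0$ has probability at least $1/4$.

The decoder returns $g_v(\s)=0$ if some symbol in $B(v,h)$ is zero. Otherwise it returns $0$, $\s_v$ or $-\s_v$ according to whether $s_v$ equals $1$, $2$ or $3$. Its radius is $L_g=h+1$.

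To define the encoder, let $\cN$ be the set of vertices within distance $h$ of a mark. Let $\cZ$ be the union of the rearrangements $P(x)$, over all $x$ within distance $h+1$ of a mark. We recolor $\cZ$ so that the coloring stays proper and every $x\in\cN$ satisfies
\begin{equation}
s_x=1\ \text{ if }\xi_x=0\ ,\qquad s_x=2\ \text{ if }\xi_x=\s_x\ ,\qquad s_x=3\ \text{ if }\xi_x=-\s_x\ .
\label{eq:symbols}
\end{equation}

Consider a finite component of $\cZ$, near which $\tau$ is proper and every vertex lies in $W_t$. A hyperedge meeting $\cZ$ in a single vertex does not force it, since $\cZ$ contains the helpers. Its other vertices thus carry both colors, and it stays proper whatever we do in $\cZ$.

Root the component at its vertex with the largest $|U_v|$, keep the color of that vertex, and proceed outwards. Suppose that $x$ has been colored. In each hyperedge leading away from the root at $x$, give the other vertices of $\cZ$ the color $-\s_x$. If $x\in\cN$, all its neighbors lie in $\cZ$, and we make an exception in one of these hyperedges. There we may give the color $\s_x$ to any number of the other vertices between $0$ and $k-2$. As $k-2\ge3$, one of these choices realizes (\ref{eq:symbols}), and the hyperedge remains proper.

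We let $f_v(\xi)$ be the resulting color of $v$, provided that three conditions hold:
\begin{itemize}
\item the labels in $B(v,R)$ have distinct nonzero absolute values;
\item in $B(v,R/2)$ the coloring $\tau$ is proper and every vertex lies in $W_t$;
\item the component of $v$ in $\cZ$, if there is one, lies in $B(v,R/4)$.
\end{itemize}
Otherwise $f_v=\star$. This is decided by the marks and labels in $B(v,R)$, so $L_f=O(R)$. The decoder is odd, and the encoder is odd if the rule is.

The first two conditions fail with negligible probability, by Section~\ref{sec:hash} and (\ref{eq:fastwhite}). Every vertex of $\cZ$ is within distance $h+t+1=O(r)$ of a mark. A failure of the third condition therefore requires a chain of $m\ge cR/r$ distinct marks, starting at distance $O(r)$ from $v$ and with steps of length $O(r)$. Its probability is at most $(\lambda\Delta^{O(r)})^m\le e^{-mR/2}$, which is negligible.

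It remains to check the decoding at $o$, when $f$ is defined on $B(o,h+1)$. If $o$ is a mark, then $B(o,h)\subset\cN$ and (\ref{eq:symbols}) gives $g_o=\xi_o$. If $o\in\cN$ is not a mark, then $s_o=1$ and $g_o=0$.

Suppose finally that $o\notin\cN$. We must find a zero symbol in $B(o,h)$. The symbol of $x\in S(o,h)$ can have changed only if $x$ is within distance $h+t+2$ of some mark $y$, which is itself at distance more than $h$ from $o$. If the geodesics from $o$ to $x$ and to $y$ have their last common vertex at depth $j$, the distance from $x$ to $y$ is at least $2(h-j)$. Hence $j\ge4t$, and each mark affects at most a fraction $2^{-4t}$ of the sphere.

Except with negligible probability there are fewer than $r$ marks in $B(o,2h+t+2)$. At least half of the sphere then keeps the symbols of $\tau$. Since $(d-1)(k-1)\ge\Delta^{1/2}$, this half contains $\Delta^r$ vertices at mutual distances greater than $2r+2$. Given the marks, their symbols are independent. None of them is zero with probability at most $(3/4)^{\Delta^r}$, which is negligible because $R\le r^2$.

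The code is therefore reliable for large $r$, and Proposition~\ref{prop:code} gives (d).

\subsection{The local statistics of the biased measure}

To finish the proof of Theorem~\ref{thm:main}, we compare the measure $\mu$ just constructed with the output of the rule, on a fixed finite set of vertices. There are four sources of discrepancy.

The first is the table. Two independent copies of $I$ on $B(o,R)$ use disjoint entries of $\psi$, except with negligible probability. The probability of any given coloring of the set, viewed as a function of the table, thus has negligible variance, and its mean is negligibly far from the ideal value. By Chebyshev's inequality we can choose the table so that these probabilities are also correct up to $o(1)$, on a ball of slowly growing radius.

The second is the recoloring, which reaches the set with probability at most $\lambda\Delta^{O(r)}=o(1)$. The third is the noise $\varepsilon$, which we take negligible. The fourth is the conditioning in (\ref{eq:rep}). By (\ref{eq:Z}) below, it multiplies the probability of an event on our set by at most $(1-2p)^{-e^{O(R)}}=1+o(1)$.

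Applying this to the rules of Proposition~\ref{prop:repair}, we can place $\mu$ in any prescribed neighborhood of an unfrozen local limit. Every step has respected the flip symmetry when it was assumed. Theorem~\ref{thm:main} is proved. \qed

\section{Large $q$ asymptotics for graph coloring}
\label{sec:col}

We now prove Theorem~\ref{thm:col}, using two published results.

The first is due to Bhatnagar, Sly and Tetali~\cite{BST}. The invariant Markov hard-core measure on the $x$-regular tree is non-reconstructible up to an occupation density $(\ln x+\ln\ln x-\ln\ln\ln x-O(1))/x$. Fix $\eta\in(0,1)$ and set $\beta(x)=\ln x+(1-\eta)\ln\ln x$. Apply Proposition~\ref{prop:splice}, delete adjacent occupied vertices, and thin the result. For large $x$ we obtain a factor of iid independent set of density exactly $\beta(x)/x$.

The second is the spectral bound for factors of iid~\cite{LN,BSV}. On the $x$-regular tree every centered, square-integrable factor $X$ satisfies
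\begin{equation}
\E\Big(\sum_{v\sim o}X_v\Big)^2\le4x\,\E X_o^2\ .
\label{eq:spec}
\end{equation}
In particular, a factor of iid set of density $u$ induces a subgraph of mean degree at most $xu+2\sqrt x$.

\subsection{Coloring most of the vertices}

Let $d$ be large. We color the $d$-regular tree in stages. At the start of a stage the \emph{live} vertices induce a forest of maximal degree at most $x$, with $x=d$ initially. Complete each of its trees to an $x$-regular one by adding simulated branches. Draw $m=\lceil x/(\beta(x)\ln d)\rceil$ independent copies of the independent set above, and use them as $m$ new colors.

A vertex survives uncolored with probability $\theta=(1-\beta(x)/x)^m$. By (\ref{eq:spec}) its number of surviving neighbors has variance at most $x$. We discard the survivors with more than $\theta x+x^{2/3}$ surviving neighbors, an event of probability at most $x^{-1/3}$. The others remain live, with a new degree bound $x'=\lfloor\theta x+x^{2/3}\rfloor$. As long as $x\ge d/\ln^2d$,
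\begin{equation}
x-x'\ge m\,\beta(x)\,\big(1-O(1/\ln d)\big)\ .
\end{equation}

After $O(\ln d\,\ln\ln d)$ stages the degree bound is below $d/\ln^2d$, and we color the live vertices greedily in random order. Since $\beta(x)\ge\beta(d)-2\ln(d/x)$, the total number of colors is at most
\begin{equation}
\Big(1+O\Big(\frac1{\ln d}\Big)\Big)\int_{d/(2\ln^2d)}^d\frac{{\rm d}x}{\beta(x)}+\frac d{\ln^2d}+1\ \le\ \frac d{\beta(d)-O(1)}\ .
\label{eq:colors}
\end{equation}
The discarded vertices have density $o(d^{-1/4})$. Approximating this factor by a rule and erasing conflicts, we get a proper partial coloring of finite radius whose uncolored vertices have density at most $d^{-1/4}$.

\subsection{Completion and encoding}

Let $D=\lceil d^{4/5}\rceil$. In each round, remove the uncolored vertices that have at most $D$ remaining uncolored neighbors. A vertex that survives $n$ rounds is the root of a $D$-ary tree of uncolored vertices of depth $n$.

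The union of all infinite trees of this kind is a factor of iid with minimal degree at least $D>d^{3/4}+2\sqrt d$. By (\ref{eq:spec}) it is empty. The independence argument of Lemma~\ref{lem:peel} then shows that the survival probability is doubly exponentially small in $n$.

Color the removed vertices greedily with $D+1$ new colors, taking the rounds in reverse order. Within each round, order the vertices by an auxiliary proper $(d+1)$-coloring of the tree. The random greedy algorithm computes that coloring within radius $n$, except with probability $O(d^n/n!)$ at each vertex. We obtain rules of radius $O(n)$ and error $e^{O(n)}/n!$, which is the analogue of (c).

Section~\ref{sec:hash} applies unchanged, and writing the marks is now easy. Reserve two further colors for each sign of $\xi_v$. In each component of marks, recolor a vertex according to its sign and to the parity of its distance from the vertex with the largest $|U_v|$. The encoder is undefined if the component leaves $B(v,R/4)$, which has negligible probability. The decoder reads $\xi_v$ from the color of $v$. This is a reliable code, so Proposition~\ref{prop:code} gives (S1) and (S2).

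The $D+5$ extra colors are absorbed in the last expression of (\ref{eq:colors}). We may assume $\epsilon<1$, and we take $\eta=\epsilon/2$ and $d=\lfloor q(\ln q+(2-\epsilon)\ln\ln q)\rfloor$. Then $\beta(d)=\ln q+(2-\eta)\ln\ln q+o(1)$, so at most $q$ colors are used when $q$ is large. For smaller degrees $d\ge3$, restrict the rules by simulating the missing branches, and then encode in the same way. This proves Theorem~\ref{thm:col}. \qed

\section{Conclusions}
\label{sec_conclusion}\label{sec:concl}

For the bicoloring of regular hypergraphs with $k\ge5$, finite-range biases keep an invariant non-reconstructible phase exactly as long as local algorithms approximate unfrozen solutions. Any improvement of such algorithms now delays the optimal clustering transition, and any barrier against local algorithms applies to all finite-range biases at once. For graph coloring this correspondence moves the threshold by at least $(1-o(1))\,q\ln\ln q$.

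Several questions are left open. We have not shown that the absence of frozen variables can be dropped from condition (b), even at the cost of lowering the degree by one. The cases $k=3,4$ are not covered, and the Erd\H os--R\'enyi ensemble would need a separate treatment of its vertices of large degree. Our results concern equilibrium correlations, and say nothing about the relaxation time of single-spin dynamics. Finally, the biases (\ref{eq:bias}) are far more complicated than those of~\cite{BS20}. It would be useful to know how quickly the best threshold at range $L$ approaches the optimum as $L$ grows.

\appendix

\section{A correlation inequality}
\label{app:lll}

Consider independent variables and a finite family of events $A_i$, each determined by some of the variables. Two events are adjacent if they share a variable. Assume that each event is adjacent to at most $D$ events, itself included, and has probability at most $p$, where $pD^8\le10^{-6}$.

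For a subfamily $I$, let $Z_I$ be the probability that none of its events occurs, and let $\Prob_I$ and $\E_I$ refer to the corresponding conditional measure. The usual proof of the Local Lemma~\cite{EL} gives $\Prob_I(A_i)\le2p$. Consequently
\begin{equation}
Z_J\le(1-2p)^{-|I\setminus J|}\,Z_I\quad\text{for }J\subset I\ ,\qquad\Prob_I(E)\le(1-2p)^{-s}\,\Prob(E)\ ,
\label{eq:Z}
\end{equation}
where $E$ is any event whose variables are involved in at most $s$ of the $A_i$.

Let $H$ be a function with $|H|\le1$. The \emph{depth} of an event is its distance, in the adjacency graph, from the events that share a variable with $H$. Put $\gamma=1/(2D)$.

\begin{lemma}
\label{lem:lll}
(i) If $A_i$ has depth at least $n$, then $|\E_{I\cup\{i\}}H-\E_IH|\le2\gamma^n$ for every $I$.

(ii) Let $|F|\le1$. Suppose that $F$ shares no variable with $H$, and shares variables with at most $s$ events, all of depth at least $n$. Then $|{\rm Cov}_I(F,H)|\le C(s,D)\,\gamma^n$ for every $I$.
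\end{lemma}

\begin{proof}
We use an expansion over non-adjacent events, of the kind introduced in~\cite{Alon} and used for approximate counting in~\cite{Moitra,WY}. Let $F$ be as in (ii), with $s\ge1$, and put $\bar H=H-\E_IH$. We expand terms of the form
\begin{equation}
\E\Big[G\,\bar H\prod_{j\in J}(1-\ind_{A_j})\Big]\ ,
\end{equation}
where $G$ depends on a recorded set $V$ of variables. We start from $G=F$ and $J=I$, for which this term equals $Z_I{\rm Cov}_I(F,H)$.

If some $j\in J$ involves a variable of $V$, take the first one and expand its factor. In the term $1$ we simply remove $j$ from $J$. In the term $-\ind_{A_j}$ we call $j$ \emph{chosen}. We then absorb into $G$ both $-\ind_{A_j}$ and the factors of all other neighbors of $j$ in $J$, remove these events from $J$, and add their variables to $V$. We stop when no event of $J$ involves $V$.

Consider a final term with $m$ chosen events. They are pairwise non-adjacent, so $\E|G|\le\min(\E|F|,p^m)$. Every removed event either shares a variable with $F$ or is within distance two of a chosen event. There are thus at most $b_m=s+mD^2$ removed events, all of depth at least $n-2m$. The number of final terms with $m$ chosen events is at most $\binom{b_m}m$.

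If $n-2m\ge1$, then $H$ does not involve $V$, and the term equals $\E[G]\,Z_J\,(\E_JH-\E_IH)$. Assuming (i) at depth $n-2m$, the last factor is at most $2b_m\gamma^{n-2m}$ in modulus. If $n-2m\le0$ the term is at most $2\,\E|G|\,Z_J$ in modulus, and the same bound holds. Using (\ref{eq:Z}), we obtain
\begin{equation}
|{\rm Cov}_I(F,H)|\le2\gamma^n\sum_{m\ge0}\binom{b_m}m\,b_m\,(1-2p)^{-b_m}\,\gamma^{-2m}\min(\E|F|,p^m)\ .
\label{eq:cov}
\end{equation}

We prove (i) by induction on $n$, the case $n\le0$ being trivial. Apply (\ref{eq:cov}) to $F=\ind_{A_i}$, with $s=D$ and with $n-1$ in place of $n$. We have $b_m\le(m+1)D^2$ and $\min(p,p^m)\le p^{(m+1)/2}$, and also
\begin{equation}
\binom{b_m}m\le D^{2m}e^{m+1}\ ,\qquad b_m\le2^mD^2\ ,\qquad(1-2p)^{-b_m}\le2^{m+1}\ .
\end{equation}
It follows that
\begin{equation}
|{\rm Cov}_I(\ind_{A_i},H)|\le2\gamma^n\sum_{m\ge0}\big(16eD^4\sqrt p\big)^{m+1}\le\gamma^n\ .
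\end{equation}
Since $\E_{I\cup\{i\}}H-\E_IH=-{\rm Cov}_I(\ind_{A_i},H)/(1-\Prob_I(A_i))$, this proves (i).

For general $s$, the same estimates with $b_m\le(s+m)D^2$ bound the sum in (\ref{eq:cov}) by $D^2(4e)^s\sum_m(16eD^4p)^m$. This proves (ii).
\end{proof}

\section{Short cycles of the random hypergraph}
\label{app:cycles}

We prove (S3) in Proposition~\ref{prop:code}. The code is fixed, and all constants may depend on it. Call a cycle short if its length is at most $2L+1$.

We use standard facts on the random regular hypergraph~\cite{CFMR}. The number $j$ of short cycles is bounded in probability. With high probability these cycles have disjoint unicyclic neighborhoods of slowly diverging radius, and all but $o(N)$ vertices have tree neighborhoods of that radius. We may therefore argue at fixed $j$.

On each short cycle choose a hyperedge $a$ and a vertex $x\in a$ belonging to the cycle. Choose also a hyperedge $b$ with a tree neighborhood, far from the cycles and from the other choices, and a vertex $y\in b$. Exchange $x$ and $y$, which replaces $a$ and $b$ by
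\begin{equation}
a'=(a\setminus\{x\})\cup\{y\}\ ,\qquad b'=(b\setminus\{y\})\cup\{x\}\ .
\end{equation}
The resulting regular hypergraph $G'$ has no short cycle. In it the $j$ modified places are far apart and have tree neighborhoods of diverging radius.

Let $I_0$ be the family of events $A_v$ with $v$ at distance more than $L+1$ from the modified hyperedges. These events are the same in $G$ and $G'$, and only $O(j)$ events are left out. By (\ref{eq:rep}) and (\ref{eq:Z}), $Z(G')\ge e^{-O(j)}Z_{I_0}$.

A proper coloring of $G'$ is proper for $G$ as soon as all the sets $a'\setminus\{y\}$ and $b'\setminus\{x\}$ carry both colors. A hyperedge forces at most one vertex, so under the invariant measure $\mu$ each of these sets is monochromatic with probability at most $1/k$. By (\ref{eq:cauchy}) and Lemma~\ref{lem:lll}(ii), under $\rho_{G'}$ the $j$ places are asymptotically independent and distributed according to $\mu$. A sample of $\rho_{G'}$ is thus proper for $G$ with probability at least $(1-2/k)^j-o(1)$.

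The weights of a coloring in $G$ and in $G'$ differ by a factor $e^{O(j)}$, because $\varphi$ takes finitely many positive values. We conclude that
\begin{equation}
Z(G)\ge e^{-O(j)}Z_{I_0}>0\ .
\end{equation}
Hence $\rho_G$ is obtained from $\Prob_{I_0}$ by conditioning on an event of probability at least $e^{-O(j)}$, which depends only on the variables near the modified places. By Lemma~\ref{lem:lll}(ii), this conditioning changes the marginal on a ball far from these places by $o(1)$. If that ball has a tree neighborhood of diverging radius, its marginal under $\Prob_{I_0}$ converges to that of $\mu$ by (\ref{eq:cauchy}). This proves (S3).

\end{document}
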